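\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\AW}{\mathrm{AW}}
\newcommand{\NA}{\mathrm{NA}}
\newcommand{\rmd}{\,\mathrm{d}}

\begin{document}

\title{A Contraction Criterion for the Value of Awareness in Adversarial Hypothesis Testing Games}
\author{Claude}
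\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study hypothesis testing games in which an adversary passes the samples through a channel, subject to a distortion constraint on their distribution. An aware adversary picks one channel per hypothesis, whereas a non-aware adversary must use a common channel. Pan, Li, and Tan solved the sequential game in the aware case and left the non-aware case open. We find its asymptotic Nash equilibrium for any number of hypotheses, and we determine when awareness is of use. For two hypotheses on a Polish space, we prove that every aware attack is dominated in Blackwell's order by a non-aware attack with the same budget, provided that monotone contractions do not increase the centered support functions of the distortion balls. On finite alphabets with full support, this condition is also necessary. The domination holds for every $f$-divergence and every optimal transport cost. For a kernel distance, the condition says that the dual quadratic form is a graph Laplacian, which fails for the Gaussian kernel. The theorem contains the Huber--Strassen existence theorem as a special case. It also yields exact, non-asymptotic equilibria in which an adaptive adversary makes no use of its knowledge of the hypothesis. With three or more hypotheses the domination fails, and under total variation the price of non-awareness is a sharp factor of two in the budget.
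\end{abstract}

\section{Introduction}
Models of adversarial detection usually tell the attacker which hypothesis is true. This is a convenient worst case, but it is often unrealistic. A compromised sensor or relay sees the data, and it may know no more about their origin than the decision maker does. One would like to know whether a system can be made faster by assuming only this weaker attacker.

Pan, Li, and Tan~\cite{PLT} raised this question for a sequential game. They found the asymptotic Nash equilibrium against an \emph{aware} adversary, who chooses a channel for each hypothesis. For a \emph{non-aware} adversary, who chooses one channel, their bounds do not meet. They argued that the decision maker should then attain larger error exponents, and they listed the equilibrium as an open problem.

There is a good reason to expect such a gain. The aware adversary moves the two distributions in opposite directions, and a common channel cannot tell which way to move a given sample. We show that, for two hypotheses and the usual distortion measures, the non-aware adversary nevertheless holds each error exponent to its aware value. We also identify the property of the distortion measure that is responsible.

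\subsection{Related Works}
Detection games were developed by Barni and Tondi~\cite{BT}. Tondi, Merhav, and Barni~\cite{TMB} found an attack that is asymptotically optimal under both hypotheses, so that awareness is immaterial in their model. Their attacker sees the whole sequence and guesses a conditional type, which costs only a polynomial factor in the error probability. A memoryless attacker cannot do this. Jin and Lai~\cite{JL} treated aware and non-aware attacks that displace each sample by a bounded amount. Modak, Bakshi, Dey, and Prabhakaran~\cite{MBDP} obtained the sequential error exponents against an aware adversary that adapts to past samples.

The closest mathematical results come from robust testing. Huber~\cite{Huber} and Huber and Strassen~\cite{HS} proved that two classes generated by 2-alternating capacities contain a least favorable pair, which is less informative than every other pair. Divergence balls~\cite{Levy,GZ}, Wasserstein balls~\cite{Gao}, and kernel balls~\cite{SZ} lie outside this theory in general, and they have been studied one family and one criterion at a time. Fau{\ss}, Zoubir, and Poor related single-sample solutions for $f$-divergence balls to density bands~\cite{FZPband}, and characterized minimax sequential tests by dynamic programming~\cite{FZPseq}. In all these works, the two distributions are chosen separately. A common channel couples them, a situation that the survey~\cite{FZPsurvey} sets aside as non-standard.

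Our criterion is modeled on the normal contraction property of Beurling and Deny~\cite{BD}, which characterizes Dirichlet forms. B\'enilan and Crandall~\cite{BC} developed a related nonlinear theory. To our knowledge, this property has not been connected with the power of an adversary.

\subsection{Main Contributions}
\begin{itemize}
\item Our main result, Theorem~\ref{thm:main}, gives a condition under which every aware attack on two hypotheses can be replaced by a non-aware attack that is at least as harmful. The comparison holds for all sample sizes, stopping rules, and losses at once. On finite alphabets with full support, the condition is necessary as well as sufficient.
\item We solve the non-aware game of~\cite{PLT} for all $M$ (Proposition~\ref{prop:eq}) and compare it with the aware game (Theorems~\ref{thm:game} and~\ref{thm:norm}). Under the criterion, each error exponent is the same in the two games at every admissible distortion level. The weighted payoffs agree under a further hypothesis, which holds for total variation and, generically, for small distortion. An example shows that it cannot be dropped.
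\item For adaptive adversaries and any finite horizon, we show that the aware game has an exact Nash equilibrium whose attack is non-aware (Theorem~\ref{thm:adaptive}).
\item We show that the domination is special to two hypotheses, and we find the sharp price of non-awareness for $M\ge3$ under total variation (Propositions~\ref{prop:rigid} and~\ref{prop:two}).
\end{itemize}

\subsection{Paper Outline}
Section~\ref{sec:pre} collects the classical tools, and Section~\ref{sec:form} defines the two games. Section~\ref{sec:main} states and proves the main results. Section~\ref{sec:ext} treats adaptive adversaries and more than two hypotheses. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes. Two auxiliary proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Comparison of Pairs of Distributions}
Let $\calX$ be a Polish space, and give its probability measures the weak topology. We write $Qf=\int f\rmd Q$. A \emph{channel} is a Markov kernel $A$ from $\calX$ to $\calX$, and $QA$ is its output law for the input law $Q$. For pairs $\bU=(U_0,U_1)$ and $\bQ=(Q_0,Q_1)$, we write $\bU\preceq\bQ$ if $\bU=\bQ A:=(Q_0A,Q_1A)$ for some channel $A$. Define
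\[
h_s(\bU):=\sup_{S}\big[(1-s)U_1(S)-sU_0(S)\big],\qquad s\in[0,1],
\]
where $S$ ranges over Borel sets. This is a continuous function of $s$. The supremum is attained at $S=\{p>s\}$, where $p=\mathrm{d}U_1/\mathrm{d}(U_0+U_1)$.

\begin{lemma}[Blackwell~\cite{Blackwell}; see also~\cite{Torgersen}]\label{lem:black}
We have $\bU\preceq\bQ$ if and only if $h_s(\bU)\le h_s(\bQ)$ for all $s\in[0,1]$.
\end{lemma}

If $\bU\preceq\bQ$, an observer of i.i.d.\ samples from $Q_i$ can simulate i.i.d.\ samples from $U_i$, one at a time, without knowing $i$. Hence $\bU$ is at least as hard as $\bQ$ in every decision problem, sequential or not. In particular, $D(U_0\|U_1)\le D(Q_0\|Q_1)$ and $D(U_1\|U_0)\le D(Q_1\|Q_0)$.

\subsection{Zero-Sum Games}
We use Sion's minimax theorem~\cite{Sion} in the following form. Let $\mathcal U$ and $\mathcal Y$ be convex subsets of topological vector spaces, with $\mathcal U$ compact. Let $F:\mathcal U\times\mathcal Y\to\bbR$ be convex and lower semicontinuous in its first argument, and concave and continuous in its second. Then $\min_u\sup_yF(u,y)=\sup_y\min_uF(u,y)$.

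\section{Problem Formulation}\label{sec:form}
The games are those of~\cite{PLT}, and they are played on a finite alphabet $\calX$. Let $[M]=\{0,\dots,M-1\}$. Under $H_i$, the source is i.i.d.\ with law $P_i$. The adversary applies a memoryless channel, and the decision maker observes its outputs $Y_1,Y_2,\dots$. The output law must lie in
\[
\calC_i=\{Q:d(P_i,Q)\le\Delta\}.
\]
As in~\cite{PLT}, distortion is measured between distributions and not sample by sample. We allow $\calC_i$ to be any compact convex set containing $P_i$. We call these sets \emph{regular} if they are pairwise disjoint and all their members have full support.

An attack matters only through its tuple of output laws. An aware adversary can produce any law under each hypothesis, by using constant channels. The two adversaries therefore choose from the compact sets
\[
\calQ^{\AW}=\prod_{i\in[M]}\calC_i
\qquad\text{and}\qquad
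\calQ^{\NA}=\calQ^{\AW}\cap\big\{(P_iA)_{i\in[M]}:A\text{ is a channel}\big\}.
\]

\begin{definition}
Let $\calQ$ be $\calQ^{\AW}$ or $\calQ^{\NA}$, let $\alpha\in(0,1/2)$, and let $\lambda_i>0$ for $i\in[M]$. The following zero-sum game is the \emph{aware game} or the \emph{non-aware game}, respectively.
\begin{itemize}
\item The adversary chooses $\bQ\in\calQ$.
\item The decision maker chooses a possibly randomized sequential test $\Phi=(T,\delta)$. Under every hypothesis and every attack in $\calQ$, it must have $\bbE_i[T]<\infty$ and error probability at most $\alpha$.
\item The decision maker receives $u^{(\alpha)}(\Phi,\bQ)=\sum_i\lambda_i\log(1/\alpha)/\bbE_i[T]$.
\end{itemize}
\end{definition}

\begin{definition}
A family of profiles $(\Phi^*_\alpha,\bQ^*)$ is an \emph{asymptotic Nash equilibrium} with payoff $V$ if both $\sup_\Phi u^{(\alpha)}(\Phi,\bQ^*)$ and $\inf_{\bQ\in\calQ}u^{(\alpha)}(\Phi^*_\alpha,\bQ)$ tend to $V$ as $\alpha\to0^+$.
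\end{definition}

Let $\calQ_i$ be the projection of $\calQ$ onto its $i$th coordinate. Define
\begin{equation}\label{eq:defs}
I_i(Q):=\min_{j\ne i}\min_{R\in\calQ_j}D(Q\|R),\qquad
E_i:=\min_{Q\in\calQ_i}I_i(Q),\qquad
V:=\min_{\bQ\in\calQ}\sum_i\lambda_iI_i(Q_i).
\end{equation}
Superscripts $\AW$ and $\NA$ indicate the game. Since $\calQ^{\NA}\subseteq\calQ^{\AW}$ and the latter is a product,
\begin{equation}\label{eq:trivial}
E_i^{\NA}\ge E_i^{\AW},\qquad
V^{\NA}\ge\sum_i\lambda_iE_i^{\NA}\ge\sum_i\lambda_iE_i^{\AW}=V^{\AW}.
\end{equation}

\section{Main Results}\label{sec:main}
We first give the quantities in~\eqref{eq:defs} their operational meaning. Let $\hat Q_n$ be the type of $Y^n$. The test $\Phi^*_\alpha$ stops at the first $n$ for which some $i$ satisfies
\begin{equation}\label{eq:test}
nI_i(\hat Q_n)\ge\log(1/\alpha)+(|\calX|+2)\log(n+1),
\end{equation}
and it declares the smallest such $i$. This is essentially the aware test of~\cite{PLT}, applied to the projections $\calQ_j$.

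\begin{proposition}\label{prop:eq}
Let the sets $\calC_i$ be regular. In either game, if $\bQ^*$ attains $V$ in~\eqref{eq:defs}, then $(\Phi^*_\alpha,\bQ^*)$ is an asymptotic Nash equilibrium with payoff $V$. Moreover, $E_i$ is the largest limit of $\log(1/\alpha)/\bbE_i[T]$ that can be guaranteed against all attacks.
\end{proposition}

The proof is a standard argument and is given in Appendix~\ref{app:eq}. It shows that the non-aware game has an asymptotic equilibrium in pure strategies.

\begin{remark}
The expression in~\cite[Proposition~6]{PLT} is at least $\sum_i\lambda_iI_i^{\NA}(Q_i)$, which is an upper bound for all admissible tests by~\eqref{eq:wald} below. It can thus be achieved only when the two coincide. The difficulty is that the stopping rule used there may stop when neither branch of its decision rule applies.
\end{remark}

It remains to decide when the inequalities in~\eqref{eq:trivial} are strict. A \emph{contraction} is a nondecreasing $1$-Lipschitz function $\varphi:\bbR\to\bbR$.

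\begin{definition}\label{def:contr}
Let $\calC$ be a weakly compact convex set of distributions on a Polish space, and let $P\in\calC$. Its \emph{gain function} is $\sigma(f):=\max_{Q\in\calC}(Qf-Pf)$. We say that $\calC$ is \emph{contractive about $P$} if
\[
\sigma(\varphi\circ f)\le\sigma(f)
\]
for every bounded continuous $f$ and every contraction $\varphi$.
\end{definition}

In words, clipping or flattening a statistic never increases the bias that the adversary can introduce into it. Singletons are contractive.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] Let $\calX$ be Polish, and let $\calC_i$ be contractive about $P_i$ for $i=0,1$. Then for every $\bQ\in\calC_0\times\calC_1$ there is a single channel $A$ such that
\begin{equation}\label{eq:dom}
P_0A\in\calC_0,\qquad P_1A\in\calC_1,\qquad (P_0A,P_1A)\preceq(Q_0,Q_1).
\end{equation}
\item[(ii)] Conversely, let $\calX$ be finite, and let $\calC_0\ni P_0$ be a compact convex set of fully supported distributions that is not contractive about $P_0$. Then there is a fully supported $P_1\notin\calC_0$ such that, with $\calC_1=\{P_1\}$, no channel satisfies~\eqref{eq:dom} for some $\bQ\in\calC_0\times\calC_1$. Moreover, $E_0^{\NA}>E_0^{\AW}$.
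\end{enumerate}
\end{theorem}

Part (i) says that every aware attack is matched or surpassed by a non-aware one. For the standard distortion measures, no compactness assumption is needed.

\begin{corollary}\label{cor:std}
Let $d$ be an $f$-divergence, or the optimal transport cost for a lower semicontinuous $c\ge0$ with $c(x,x)=0$. For any pairs $\bP$ and $\bQ$ on a Polish space, there is a channel $A$ with $\bP A\preceq\bQ$ and
\[
d(P_i,P_iA)\le d(P_i,Q_i),\qquad i=0,1.
\]
On a finite alphabet, every $d$-ball is contractive about its center.
\end{corollary}

For the sequential game we obtain the next two results.

\begin{theorem}\label{thm:game}
Let $M=2$, and let $\calC_0,\calC_1$ be regular and contractive about $P_0,P_1$. Then $E_i^{\NA}=E_i^{\AW}$ for $i=0,1$. Suppose also that one of the following holds.
\begin{enumerate}
\item[(a)] The alphabet can be ordered so that $U_1/U_0$ is strictly increasing for every $\bU\in\calC_0\times\calC_1$.
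\item[(b)] The set $\calC_0\times\calC_1$ has a least element for $\preceq$.
\end{enumerate}
Then $V^{\NA}=V^{\AW}$ for all weights, and one common channel is an equilibrium attack in both games.
\end{theorem}

Condition (a) holds for small $\Delta$ if $P_1/P_0$ is injective and the balls shrink to their centers. Condition (b) holds for total variation balls of any radius~\cite{Huber,HS}.

The converse in Theorem~\ref{thm:main} gives the adversary no budget under $H_1$. For norms, we can keep the same budget under both hypotheses.

\begin{theorem}\label{thm:norm}
Let $\calX$ be finite and $d(P,Q)=\|P-Q\|$, where $\|\cdot\|$ is a norm on the vectors in $\bbR^{\calX}$ with zero sum. Let $\|f\|_*=\max_{\|v\|\le1}\sum_xv(x)f(x)$. For $M=2$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\|\varphi\circ f\|_*\le\|f\|_*$ for every $f$ and every contraction $\varphi$.
\item[(ii)] $E_i^{\NA}=E_i^{\AW}$ for $i=0,1$ whenever the two balls are regular.
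\item[(iii)] For all fully supported $P_0,P_1$ with $P_1/P_0$ injective, $V^{\NA}=V^{\AW}$ for all sufficiently small $\Delta$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rmk:HS}
Theorem~\ref{thm:main} is a one-point version of the Huber--Strassen theorem. Let $\calC=\{Q:Q\le\nu\}$ for a 2-alternating capacity $\nu$ in the sense of~\cite{HS}. Upper expectations are then Choquet integrals, so for any $P\in\calC$,
\[
\sigma(f)=\int_{\bbR}\big(\nu\{f>t\}-P\{f>t\}\big)\rmd t .
\]
The integrand is nonnegative, and replacing $f$ by $\varphi\circ f$ multiplies it by $\varphi'(t)\in[0,1]$. So $\calC$ is contractive about \emph{every} one of its members. For two such classes, Theorem~\ref{thm:main} shows that any two pairs have a common lower bound in $\calC_0\times\calC_1$. The sets $\{\bU:\bU\preceq\bQ\}$ are closed, because each $h_s$ is lower semicontinuous. Compactness then gives a least pair. When the sets are contractive only about their centers, a least pair need not exist, but there is still a pair below both the nominal pair and any given one.
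\end{remark}

The proofs on finite alphabets use the following lemma, which is proved in Appendix~\ref{app:level}. An \emph{upper set} of $f$ is a set of the form $\{f>t\}$. A \emph{maximizer} of $f$ is a $Q\in\calC$ that maximizes $Qf$.

\begin{lemma}\label{lem:level}
Let $\calX$ be finite, and let $\calC\ni P$ be compact and convex.
\begin{enumerate}
\item[(a)] If $\calC$ is contractive about $P$ and $Q$ is a maximizer of $f$, then $Q(S)\ge P(S)$ for every upper set $S$ of $f$.
\item[(b)] If $\calC$ is not contractive about $P$, then some injective $f$ has a unique maximizer $Q$ and an upper set $S$ with $Q(S)<P(S)$.
\end{enumerate}
\end{lemma}

We now prove Theorem~\ref{thm:main}. Part 1 uses the known representation of divergences as mixtures of Bayes risks; see~\cite{LV}. Contractivity enters only in Part 2.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\calC=\calC_0\times\calC_1$, and let $\sigma_i$ be the gain function of $\calC_i$ about $P_i$. Fix $\bQ\in\calC$.

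\emph{Part 1: A dual formula for the smallest divergence.}
Let $\calW$ be the set of strictly positive continuous functions on $[0,1]$. Let $\calG$ be the set of continuous functions from $\calX$ to $[0,1]$. For $w\in\calW$, put
\[
F_w(\bU)=\int_0^1h_s(\bU)w(s)\rmd s,\qquad
a_w(r)=\int_0^r(1-s)w(s)\rmd s,\qquad
b_w(r)=\int_0^rs\,w(s)\rmd s,
\]
and $J_w(\bU,g)=U_1(a_w\circ g)-U_0(b_w\circ g)$. For measurable $g:\calX\to[0,1]$, Fubini's theorem gives
\[
J_w(\bU,g)=\int_0^1\big[(1-s)U_1\{g>s\}-sU_0\{g>s\}\big]w(s)\rmd s\le F_w(\bU).
\]
Equality holds for $g=\mathrm{d}U_1/\mathrm{d}(U_0+U_1)$. This function is a limit in $L^1(U_0+U_1)$ of members of $\calG$, and $a_w,b_w$ are Lipschitz. Hence
\begin{equation}\label{eq:var}
F_w(\bU)=\sup_{g\in\calG}J_w(\bU,g).
\end{equation}
In particular, $F_w$ is convex and weakly lower semicontinuous.

Change variables to $y=a_w\circ g$. This ranges over the convex set of continuous functions from $\calX$ to $[0,a_w(1)]$. The function $\beta=b_w\circ a_w^{-1}$ is continuous. It is also convex, since its derivative at $a_w(r)$ is $r/(1-r)$. Thus $J_w=U_1y-U_0(\beta\circ y)$ is concave in $y$ and continuous for the supremum norm. It is affine and weakly continuous in $\bU$. By Sion's theorem,
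\begin{equation}\label{eq:swap}
\min_{\bU\in\calC}F_w(\bU)=\sup_{g\in\calG}\min_{\bU\in\calC}J_w(\bU,g).
\end{equation}
By the definition of the gain functions,
\begin{equation}\label{eq:inner}
\min_{\bU\in\calC}J_w(\bU,g)=J_w(\bP,g)-\sigma_1(-a_w\circ g)-\sigma_0(b_w\circ g).
\end{equation}

\emph{Part 2: An inequality for sums of divergences.}
We claim that, for all $w,w'\in\calW$,
\begin{equation}\label{eq:key}
\min_{\bU\in\calC}\big[F_w(\bU)+F_{w'}(\bU)\big]\le F_w(\bQ)+F_{w'}(\bP).
\end{equation}
We have $b_{w+w'}=b_w+b_{w'}$, and both summands are strictly increasing. So the map $b_{w+w'}(r)\mapsto b_w(r)$ is nondecreasing and $1$-Lipschitz, and it extends to a contraction of $\bbR$. The same is true of the map $-a_{w+w'}(r)\mapsto-a_w(r)$. By contractivity, for every $g\in\calG$,
\[
\sigma_0(b_{w+w'}\circ g)\ge\sigma_0(b_w\circ g),\qquad
\sigma_1(-a_{w+w'}\circ g)\ge\sigma_1(-a_w\circ g).
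\]
We insert these bounds into~\eqref{eq:inner} and use $J_{w+w'}=J_w+J_{w'}$. This gives
\[
\min_{\bU\in\calC}J_{w+w'}(\bU,g)
\le\min_{\bU\in\calC}J_w(\bU,g)+J_{w'}(\bP,g)
\le F_w(\bQ)+F_{w'}(\bP),
\]
where the last step follows from $\bQ\in\calC$ and~\eqref{eq:var}. Taking the supremum over $g$ and applying~\eqref{eq:swap} to $w+w'$ proves~\eqref{eq:key}.

\emph{Part 3: Existence of the common channel.}
Consider
\[
\Gamma(\bU;w,w')=\big[F_w(\bU)-F_w(\bQ)\big]+\big[F_{w'}(\bU)-F_{w'}(\bP)\big],
\]
where $\bU\in\calC$ and $(w,w')\in\calW^2$ satisfies $\int_0^1(w+w')\rmd s=1$. This function is convex and lower semicontinuous in $\bU$, and linear and continuous in $(w,w')$. By~\eqref{eq:key}, we have $\sup_{w,w'}\min_{\bU}\Gamma\le0$. Sion's theorem therefore gives one $\bU\in\calC$ with $\Gamma(\bU;w,w')\le0$ for all normalized $(w,w')$. By homogeneity, this holds on all of $\calW^2$.

Letting $w'\downarrow0$ gives $\int_0^1(h_s(\bU)-h_s(\bQ))w(s)\rmd s\le0$ for every $w\in\calW$. Continuity in $s$ yields $h_s(\bU)\le h_s(\bQ)$ for all $s$. Letting $w\downarrow0$ instead yields $h_s(\bU)\le h_s(\bP)$ for all $s$. By Lemma~\ref{lem:black}, $\bU\preceq\bQ$ and $\bU=\bP A$ for some channel $A$. This proves (i).

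\emph{Part 4: Necessity.}
Take $f$, its maximizer $Q_0\in\calC_0$, and $S$ from Lemma~\ref{lem:level}(b), so that $Q_0(S)<P_0(S)$. For $\theta>0$, set $P_1=Q_0e^{\theta f}/Z$, where $Z$ is the normalizing constant. Since $f$ is not constant, $P_1f>Q_0f$, and so $P_1\notin\calC_0$. The identity
\[
D(Q\|P_1)=D(Q\|Q_0)-\theta\,Qf+\log Z
\]
shows that $Q_0$ is the unique minimizer of $D(\cdot\|P_1)$ over $\calC_0$.

For large $\theta$, the set $S$ is also an upper set of $P_1/P_0=(Q_0/P_0)e^{\theta f}/Z$. Thus it attains $h_s(\bP)$ for some $s\in(0,1)$, and
\[
h_s(Q_0,P_1)\ge(1-s)P_1(S)-sQ_0(S)>(1-s)P_1(S)-sP_0(S)=h_s(\bP).
\]
No channel maps $(P_0,P_1)$ to $(Q_0,P_1)$, so the compact set $\calQ_0^{\NA}$ does not contain $Q_0$. This gives $E_0^{\NA}>D(Q_0\|P_1)=E_0^{\AW}$. A channel satisfying~\eqref{eq:dom} for $\bQ=(Q_0,P_1)$ would contradict this inequality, by data processing. This proves (ii).
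\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:std}]
Let $\pi$ be a coupling of $P$ and $Q$. For measurable $\theta:\calX^2\to[0,1]$, define a distribution $Q_\theta$ by
\[
Q_\theta f=\int\big[\theta(x,y)f(y)+(1-\theta(x,y))f(x)\big]\rmd\pi(x,y).
\]
That is, the move from $x$ to $y$ is carried out only with probability $\theta(x,y)$. The set $\calB_\pi$ of all $Q_\theta$ is convex and contains $P$ and $Q$. It is weakly compact, being a continuous image of a weak-$*$ compact subset of $L^\infty(\pi)$. Its gain function about $P$ is
\begin{equation}\label{eq:flow}
\sigma(f)=\int\big(f(y)-f(x)\big)_+\rmd\pi(x,y),
\end{equation}
so it is contractive about $P$.

For a transport cost, take $\pi$ optimal. Canceling moves does not increase the cost, so $d(P,Q_\theta)\le d(P,Q)$. For an $f$-divergence, take $\pi$ to be a maximal coupling. Its off-diagonal part has marginals $(P-Q)_+$ and $(Q-P)_+$, so the density of $Q_\theta$ lies pointwise between those of $P$ and $Q$. After an affine term is subtracted from its generator, the integrand of an $f$-divergence is nonnegative, is convex in each density, and vanishes when the densities agree. Hence $d(P,Q_\theta)\le d(P,Q)$ again.

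The first claim follows by applying Theorem~\ref{thm:main}(i) to $\calB_{\pi_0}$ and $\calB_{\pi_1}$, where $\pi_i$ couples $P_i$ and $Q_i$. On a finite alphabet, a ball is compact and convex, and it is a union of sets $\calB_\pi$. Its gain function is therefore a supremum of functions of the form~\eqref{eq:flow}.
\end{proof}

The sets $\calB_\pi$ are themselves generated by 2-alternating capacities. The corollary can thus also be obtained by combining this construction with~\cite{HS} and Lemma~\ref{lem:black}.

\begin{proof}[Proof of Theorem~\ref{thm:game}]
Let $(Q_0,R_1)$ minimize $D(Q_0\|R_1)$ over $\calC_0\times\calC_1$, and let $(R_0,Q_1)$ minimize $D(Q_1\|R_0)$. By Theorem~\ref{thm:main}(i) and data processing, both pairs can be chosen in $\calQ^{\NA}$. Hence $E_i^{\NA}\le D(Q_i\|R_{1-i})=E_i^{\AW}$, and equality follows from~\eqref{eq:trivial}.

Assume (a). By the first-order conditions, $Q_0$ is a maximizer of $\log(R_1/Q_0)$ in $\calC_0$, and $Q_1$ is a maximizer of $\log(R_0/Q_1)$ in $\calC_1$. The first function is strictly increasing along the alphabet and the second is strictly decreasing. Fix $s$. The set $S=\{(1-s)Q_1>sQ_0\}$ is a final segment of the alphabet. So $S$ is an upper set of the first function, and its complement is an upper set of the second. Lemma~\ref{lem:level}(a) gives $Q_0(S)\ge P_0(S)$ and $Q_1(S)\le P_1(S)$. Therefore
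\[
h_s(Q_0,Q_1)=(1-s)Q_1(S)-sQ_0(S)\le(1-s)P_1(S)-sP_0(S)\le h_s(\bP).
\]
By Lemma~\ref{lem:black}, $(Q_0,Q_1)\in\calQ^{\NA}$.

Under (b), the least element is $\preceq\bP$ and minimizes both divergences. We may take it as both $(Q_0,R_1)$ and $(R_0,Q_1)$, so again $(Q_0,Q_1)\in\calQ^{\NA}$.

In either case, $V^{\NA}\le\lambda_0D(Q_0\|R_1)+\lambda_1D(Q_1\|R_0)=V^{\AW}$. The attack $(Q_0,Q_1)$ attains $V$ in both games, and Proposition~\ref{prop:eq} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
A regular ball does not meet the boundary of the simplex, so its gain function is $\Delta\|\cdot\|_*$. Thus (i) implies (ii) and (iii), by Theorem~\ref{thm:game}.

Suppose that (i) fails. We apply Lemma~\ref{lem:level}(b) to a small ball about the uniform distribution. It gives an injective $f$, a unique maximizer $v$ of $\sum_xv(x)f(x)$ over $\|v\|\le1$, and an upper set $S$ of $f$ with $\eta:=-v(S)>0$. Normalize $\min f=0$, and put $\gamma=\min_Sf>0$. Choose $\theta>0$ with $\eta e^{\theta\gamma}/2>\|\one_S\|_*$. Then choose a fully supported $P_0$ so concentrated at the minimizer of $f$ that $Z:=\sum_xP_0(x)e^{\theta f(x)}\le2$. Put $P_1=P_0e^{\theta f}/Z$ and $t=e^{\theta\gamma}/Z$. Then $P_1/P_0$ is injective, $S=\{P_1/P_0\ge t\}$, and $t\eta>\|\one_S\|_*$.

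Let $(Q_0,R_1)$ be any minimizer of $D(Q_0\|R_1)$ over $\calC_0\times\calC_1$. Then $Q_0$ is a maximizer of $\log(R_1/Q_0)$, and this function tends to $\theta f-\log Z$ as $\Delta\to0$. Since $v$ is unique, $(Q_0-P_0)/\Delta\to v$, uniformly over the minimizers. For small $\Delta$ and every $U_1\in\calC_1$, it follows that
\[
\big[U_1(S)-tQ_0(S)\big]-\big[P_1(S)-tP_0(S)\big]\ge\Delta\big(t\eta-\|\one_S\|_*-o(1)\big)>0 .
\]
The set $S$ attains $h_s(\bP)$ for $s=t/(1+t)$, so $h_s(Q_0,U_1)>h_s(\bP)$. Hence $Q_0\notin\calQ_0^{\NA}$ for every minimizer, and $E_0^{\NA}>E_0^{\AW}$ by compactness. By~\eqref{eq:trivial}, also $V^{\NA}>V^{\AW}$. Thus both (ii) and (iii) fail.
\end{proof}

\section{Extensions to Adaptive Adversaries and to More Hypotheses}\label{sec:ext}

\subsection{An Exact Equilibrium for Adaptive Adversaries}
Let $\calX$ be finite and $M=2$. Fix a prior, a horizon $N$, and a finite set of decisions. Let $W_i(n,\delta)$ be an arbitrary real loss for stopping at time $n\le N$ with decision $\delta$ under $H_i$. The decision maker minimizes the expected loss and the adversary maximizes it. This setting includes fixed-length tests and truncated sequential tests with sampling costs.

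An \emph{adaptive} attack uses at time $n$, under $H_i$, a channel $A_{i,n}$ that depends on $Y^{n-1}$ and satisfies $P_iA_{i,n}\in\calC_i$. It is non-aware if $A_{0,n}=A_{1,n}$ for all $n$ and $Y^{n-1}$. The choice of channel then uses only what the decision maker also knows.

\begin{theorem}\label{thm:adaptive}
Let $\calC_i$ be contractive about $P_i$ for $i=0,1$. For every prior, horizon, and loss, the game against the adaptive aware adversary has an exact Nash equilibrium in which the attack is non-aware. In particular, the aware and non-aware adaptive games have the same value.
\end{theorem}

\begin{proof}
We use backward induction, as in~\cite{FZPseq}. A law of $Y^N$ arises under $H_i$ exactly when, for every history $y^{n-1}$, the vector $y\mapsto\Pr(Y^n=(y^{n-1},y))$ lies in the cone generated by $\calC_i$. So the attainable pairs of laws form a compact convex set. The risk is bilinear in this pair and in a mixture of the finitely many deterministic rules. The game therefore has a value, and any attack that maximizes the Bayes risk forms an equilibrium with any minimax rule. It suffices to find such an attack that is non-aware.

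For $z\in[0,\infty)^2$, let $\rho_n(z)$ be the largest Bayes risk attainable from time $n$ on, when the hypotheses have weights $z_0$ and $z_1$. It is the maximum of a concave function over the pairs of measures that have masses $z_0,z_1$ and satisfy the cone constraints. So $\rho_n$ is concave and positively homogeneous, and hence superadditive. It is continuous because the loss is bounded. Put $m_n(z)=\min_\delta\sum_iz_iW_i(n,\delta)$. The attacks that follow different observations can be chosen independently. Thus $\rho_N=m_N$ and
\[
\rho_n(z)=\min\Big\{m_n(z),\ \max_{\bQ\in\calC_0\times\calC_1}\sum_y\rho_{n+1}\big(z_0Q_0(y),z_1Q_1(y)\big)\Big\}.
\]
By superadditivity and homogeneity, the sum does not decrease when $\bQ$ is replaced by $\bQ B$ for a channel $B$. By Theorem~\ref{thm:main}(i), the maximum is attained at $\bP A$ for a feasible common channel $A=A(n,z)$.

Let the adversary use this channel at time $n+1$, where $z_i$ is the prior probability of $H_i$ times the likelihood of $Y^n$ under $H_i$. This attack is non-aware. By backward induction, its Bayes risk equals $\rho_0$ evaluated at the prior.
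\end{proof}

\subsection{Three or More Hypotheses}
We return to memoryless attacks on a finite alphabet. The analogue of Theorem~\ref{thm:main}(i) fails for every choice of three or more distinct, fully supported nominal distributions.

\begin{proposition}\label{prop:rigid}
Let $M\ge3$, and let the $P_i$ be distinct and fully supported. Let $\calC_0$ be a total variation ball of positive radius about $P_0$, and let $\calC_i=\{P_i\}$ for $i\ge1$. Then there is $\bQ\in\calQ^{\AW}$ such that no $\bU\in\calQ^{\NA}$ has the form $(Q_iB)_{i\in[M]}$ for a channel $B$.
\end{proposition}

\begin{proof}
Let $m=\max_xP_2(x)/P_1(x)$, and let $S\ne\calX$ be the set where this maximum is attained. Suppose that a channel $B$ fixes $P_1$ and $P_2$. Then it fixes the nonnegative measure $mP_1-P_2$, which vanishes exactly on $S$. So $B$ moves no mass into $S$. Since it preserves $P_1(S)$, it moves no mass out of $S$ either. Thus $(QB)(S)=Q(S)$ for every $Q$.

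Choose $Q_0\in\calC_0$ with $Q_0(S)\ne P_0(S)$, and put $Q_i=P_i$ for $i\ge1$. If $P_iA=Q_iB\in\calC_i$ for all $i$, then $A$ and $B$ both fix $P_1$ and $P_2$. This gives $P_0(S)=(P_0A)(S)=(Q_0B)(S)=Q_0(S)$, a contradiction.
\end{proof}

Under total variation, with equal budgets, the loss can be quantified. We use the definitions in~\eqref{eq:defs} even when the balls are not regular. The upper bound below rests on the familiar comparison between total variation and contamination; a factor of two for that comparison appears in~\cite{VPJ}.

\begin{proposition}\label{prop:two}
Let $d(P,Q)=\frac12\|P-Q\|_1$. For all $M$, $i$, and $\Delta$,
\[
E_i^{\NA}(2\Delta)\le E_i^{\AW}(\Delta)\le E_i^{\NA}(\Delta).
\]
For $M=3$, the factor $2$ cannot be replaced by a smaller constant.
\end{proposition}

\begin{proof}
Let $Q_i\in\calC_i$ and $Q_j\in\calC_j$. For $k\in\{i,j\}$, put $a_k=(P_k-Q_k)_+$ and $b_k=(Q_k-P_k)_+$. Let $m\le2\Delta$ be the total mass of $a_i+a_j$, and define
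\[
U_i=\frac{Q_i+a_i+a_j}{1+m}=\frac{P_i+b_i+a_j}{1+m},\qquad
U_j=\frac{Q_j+a_i+a_j}{1+m}=\frac{P_j+b_j+a_i}{1+m}.
\]
The first expressions show that $(U_i,U_j)\preceq(Q_i,Q_j)$. The second show that each of $U_i$ and $U_j$ is produced by a channel that replaces its input with probability $m/(1+m)$. Such a channel moves every distribution by at most $2\Delta$. Hence $E_i^{\NA}(2\Delta)\le D(U_i\|U_j)\le D(Q_i\|Q_j)$, which gives the first inequality. The second is~\eqref{eq:trivial}.

For sharpness, take Bernoulli distributions with parameters $\eta$, $2\eta$, and $1/2$, where $0<\eta\le1/8$. Then $E_0^{\AW}(\eta/2)=0$. A channel shifts the parameter $p$ by an affine function $r(p)$ with $r(0)\ge0$. Feasibility at level $\Delta$ requires $r(1/2)\ge-\Delta$, and so $r(2\eta)\ge-4\eta\Delta$. The three sets $\calQ_k^{\NA}$ are therefore disjoint whenever $\Delta<\eta/(1+4\eta)$. Thus $E_0^{\NA}(c\eta/2)>0$ for every $c<2/(1+4\eta)$. Now let $\eta\to0$.
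\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Two Explicit Common Channels}
In the Bernoulli experiment of~\cite{PLT}, the nominal parameters are $0.38$ and $0.5$. The aware equilibrium uses two channels to move them to $0.405$ and $0.475$. The single channel with $\Pr(Y=1\,|\,X=0)=11/60$ and $\Pr(Y=1\,|\,X=1)=23/30$ produces both outputs.

For a continuous example, let $P_0=\mathcal N(-1,1)$ and $P_1=\mathcal N(1,1)$. An aware adversary with Wasserstein budget $\Delta<1$ can shift each mean toward zero by $\Delta$. The common channel
\[
Y=(1-\Delta)X+\sqrt{1-(1-\Delta)^2}\,Z,
\]
with $Z\sim\mathcal N(0,1)$ independent of $X$, has the same effect under both hypotheses.

\subsection{Kernel Distances}
Let $\calX$ be finite and $\|v\|^2=v^\top Kv$, where $K$ is positive definite on the vectors with zero sum. This norm is the maximum mean discrepancy used in~\cite{SZ}. Its dual is $\|f\|_*^2=f^\top\Lambda f$, where $\Lambda$ is symmetric and $\Lambda\one=0$. Hence
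\[
\|f\|_*^2=\frac12\sum_{x\ne y}(-\Lambda_{xy})\big(f(x)-f(y)\big)^2 .
\]
If $\Lambda_{xy}\le0$ for all $x\ne y$, condition (i) of Theorem~\ref{thm:norm} follows. Conversely, for $x\ne y$ take $f=\one_{\calX\setminus\{y\}}+\varepsilon\one_{\{x\}}$ and $\varphi(t)=\min(t,1)$. Then
\[
\|f\|_*^2-\|\varphi\circ f\|_*^2=-2\varepsilon\Lambda_{xy}+O(\varepsilon^2),
\]
so (i) forces $\Lambda_{xy}\le0$. This is the classical computation of Beurling and Deny~\cite{BD}. By Theorem~\ref{thm:norm}, the two games have the same exponents for all regular instances \emph{if and only if $\Lambda$ is a graph Laplacian}.

The energy distance on points $x_1<\dots<x_k$ of the line passes this test, since its squared dual norm is proportional to $\sum_j(f(x_{j+1})-f(x_j))^2/(x_{j+1}-x_j)$. The Gaussian kernel $e^{-(x-y)^2/2}$ on $\{0,1,2\}$ does not. Inverting the Gram matrix of the vectors $(-1,1,0)$ and $(0,-1,1)$ shows that $\Lambda_{02}$ has the sign of $2e^{-1/2}-1-e^{-2}$, which is positive. For this distortion measure, there are binary problems in which awareness has strictly positive value at all small budgets.

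\subsection{The Additional Hypothesis in Theorem~\ref{thm:game}}
A contractive instance can have $V^{\NA}>V^{\AW}$, because the two exponents may call for different common channels. Let $\calX=\{1,2,3,4\}$ and $e_{xy}=\one_{\{y\}}-\one_{\{x\}}$. For small $\varepsilon>0$ and $\eta=\varepsilon^2$, put
\begin{align*}
P_0&=\big(\tfrac12,\tfrac14-\eta,\tfrac14,\eta\big),&
\calC_0&=P_0+\operatorname{conv}\big([0,3\varepsilon]e_{12}+[0,7\eta]e_{24},\ [0,2\varepsilon]e_{23}\big),\\
P_1&=\big(\tfrac14,\tfrac14-16\eta,\tfrac12,16\eta\big),&
\calC_1&=P_1+\operatorname{conv}\big([0,3\varepsilon]e_{32}+[0,14\eta]e_{42},\ [0,2\varepsilon]e_{21}\big).
\end{align*}
These sets are regular. They are contractive, because their gain functions are maxima of expressions of the form~\eqref{eq:flow}. Consider the vertices
\begin{align*}
Q_0&=P_0+3\varepsilon e_{12}+7\eta e_{24},& R_1&=P_1+2\varepsilon e_{21},\\
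Q_1&=P_1+3\varepsilon e_{32}+14\eta e_{42},& R_0&=P_0+2\varepsilon e_{23}.
\end{align*}
Both $R_1/Q_0$ and $Q_1/R_0$ tend to $(\frac12,1,2,2)$ as $\varepsilon\to0$. Comparing vertices shows that, for small $\varepsilon$ and $i=0,1$, the point $Q_i$ is the unique maximizer of $\log(R_{1-i}/Q_i)$ in $\calC_i$. Likewise, $R_{1-i}$ is the unique maximizer of $Q_i/R_{1-i}$ in $\calC_{1-i}$. By convexity, $(Q_i,R_{1-i})$ is the unique minimizer defining $E_i^{\AW}$.

Equality $V^{\NA}=V^{\AW}$ would therefore require $(Q_0,Q_1)\in\calQ^{\NA}$. But $P_0\le2P_1$ pointwise, and every channel preserves this inequality, whereas $Q_0(4)=4Q_1(4)$. Hence $V^{\NA}>V^{\AW}$.

\section{Conclusion}\label{sec:con}
We have solved the non-aware sequential testing game and identified when an adversary benefits from knowing the hypothesis. With two hypotheses, every aware attack is dominated by a non-aware one whenever contractions do not increase the gain functions of the distortion balls. On finite alphabets with full support, the condition cannot be weakened. For $f$-divergences and transport costs, a designer therefore cannot improve either error exponent by assuming that the attacker is ignorant of the hypothesis. Such an improvement is possible for the Gaussian kernel distance, and with three hypotheses.

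Several questions remain. First, we have proved necessity only on finite alphabets, and it would be of interest to extend it to Polish spaces. Second, the sharp price of non-awareness for $M\ge3$ is not determined here for distortion measures other than total variation. Third, our exact equilibrium concerns adaptive adversaries and expected loss. We have not found the exact equilibrium of the memoryless game at a fixed error level $\alpha$.

\appendices
\section{Proof of Proposition~\ref{prop:eq}}\label{app:eq}
Put $L=\log(1/\alpha)$. Suppose that the output law under $H_j$ is $R\in\calQ_j$. If $\Phi^*_\alpha$ errs at time $n$, then $nD(\hat Q_n\|R)$ is at least the right-hand side of~\eqref{eq:test}. We use the bound $\Pr(D(\hat Q_n\|R)\ge t)\le(n+1)^{|\calX|}e^{-nt}$ from~\cite[Theorem~11.2.1]{CT}. It shows that the error probability is at most $\alpha\sum_{n\ge1}(n+1)^{-2}\le\alpha$.

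By regularity, $I_i$ is uniformly continuous on the simplex and $E_i>0$. Given $\varepsilon\in(0,1/2)$, choose $r>0$ such that $I_i(Q')\ge(1-\varepsilon)I_i(Q)$ whenever $Q\in\calQ_i$ and $\|Q'-Q\|_\infty\le r$. Put $n_0=L/((1-2\varepsilon)I_i(Q))$. For small $\alpha$, uniformly in $Q\in\calQ_i$, every $n\ge n_0$ satisfies $(|\calX|+2)\log(n+1)\le\varepsilon nE_i$. For such $n$, inequality~\eqref{eq:test} holds as soon as $\|\hat Q_n-Q\|_\infty\le r$. Hoeffding's inequality gives $\Pr(T>n)\le2|\calX|e^{-2nr^2}$. Hence $\Phi^*_\alpha$ is admissible, and
\begin{equation}\label{eq:ach}
\bbE_i[T]\le(1+o(1))\,L/I_i(Q)\qquad\text{uniformly in }Q\in\calQ_i .
\end{equation}

Conversely, consider any admissible test, and let $Q\in\calQ_i$ and $R\in\calQ_j$ with $j\ne i$. The event $\{\delta=i\}$ has probability at least $1-\alpha$ under $Q$ and at most $\alpha$ under $R$. By Wald's identity and data processing, $\bbE_i[T]\,D(Q\|R)\ge(1-2\alpha)\log\frac{1-\alpha}{\alpha}$, where the expectation is taken under $Q$. Minimizing over $j$ and $R$ gives
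\begin{equation}\label{eq:wald}
L/\bbE_i[T]\le(1+o(1))\,I_i(Q),
\end{equation}
uniformly over admissible tests and over $Q\in\calQ_i$. Both claims follow from~\eqref{eq:ach} and~\eqref{eq:wald}.

\section{Proof of Lemma~\ref{lem:level}}\label{app:level}
For (a), we may assume that $S$ is nonempty and $S\ne\calX$. If $\varepsilon>0$ is smaller than $\min_Sf-\max_{\calX\setminus S}f$, then $f-\varepsilon\one_S=\varphi\circ f$ for a contraction $\varphi$. Therefore
\[
\sigma(f)\ge\sigma(f-\varepsilon\one_S)\ge\sigma(f)-\varepsilon\big(Q(S)-P(S)\big),
\]
and so $Q(S)\ge P(S)$.

For (b), suppose that $\sigma(\varphi\circ f_0)>\sigma(f_0)$. Since $\sigma$ is continuous, we may assume that $f_0$ is injective. We may also replace $\varphi(t)$ by $(1-2\varepsilon)\varphi(t)+\varepsilon t$ for a small $\varepsilon>0$. Then $\varphi\circ f_0$ and $k:=f_0-\varphi\circ f_0$ are both strictly increasing functions of $f_0$.

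The convex function $\sigma$ is differentiable on a dense set, and at each point of that set the maximizer is unique. Choose such a point $f$ so close to $\varphi\circ f_0$ that it orders $\calX$ in the same way and $\sigma(f)>\sigma(f+k)$. Let $Q$ be its maximizer. Since $\sigma(f+k)\ge\sigma(f)+Qk-Pk$, we have $Qk<Pk$. The function $k$ is a constant plus a positive combination of indicators of upper sets of $f$. One of these sets must satisfy $Q(S)<P(S)$.

\end{document}
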